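\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Blockwise Fair Bandits without Peeling:\\ A Short Proof of the Residual-Budget Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exposure floors require a bandit algorithm to pull each of its \(K\) arms a prescribed number of times in every period. Shihab, Mondal, and Sharma showed that regret under such floors is controlled by the number \(R\) of rounds the floors leave free. Their algorithm BDQ-UCB is exactly fair with regret \(\widetilde O(\sqrt{KR})\), BDQ-MOSS attains \(O(\sqrt{KR})\), and this rate is minimax. We give a short, self-contained proof of these guarantees. The hardest step of the original argument is the MOSS theorem, which it imports and whose standard proofs peel the sample sizes into geometric ranges. We replace peeling by one observation: the expected amount by which the best arm's index ever falls below its mean is at most the average height of the bonus curve. This gives BDQ-MOSS regret at most \(K+6.5\sqrt{KR}\), whether or not mandatory observations are discarded. The BDQ-UCB bounds come from the same pathwise inequality, and the lower bound comes from one second-moment comparison that covers every \(K\ge2\) and every mandatory budget.
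\end{abstract}

\section{Introduction}

A platform that guarantees its providers some exposure in each period can choose freely only in the rounds those guarantees leave over. \citet{shihab2026} model this as a stochastic bandit with blockwise floors, and their main result is that the total number \(R\) of free rounds governs the regret. The result has three parts: exact fairness and high-probability bounds for BDQ-UCB (their Theorem~3), an \(O(\sqrt{KR})\) bound for BDQ-MOSS (Theorem~17), and a matching lower bound that survives mandatory exposure (Theorem~4 and Proposition~18). We prove all three, for the same algorithms and under the same hypotheses.

Most of the difficulty lies in the log-free upper bound. The MOSS bonus is so small that optimism can fail with constant probability, so one must bound the expected \emph{shortfall} \(Z\), the largest amount by which the best arm's index falls below its mean. The usual route fixes \(x>0\), splits the sample sizes into geometric ranges, applies a maximal inequality in each range, estimates the resulting series to bound \(\Prob(Z>x)\), and integrates over \(x\).

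We never estimate the tail of \(Z\). The shortfall is the length of an interval of levels, each of which lies above the bonus and below the estimation error. A fixed level \(y\) lies above the bonus only beyond a deterministic sample size \(k(y)\), so a single maximal inequality handles that level. The resulting probability is at most \(k(y)K/R\), and the integral of \(k(y)\) is the area under the bonus curve. The same area bounds the total bonus paid on each arm, so one Gaussian integral accounts for both exploration and the failures of optimism.

The three parts gain by different amounts. The area argument (Lemma~\ref{lem:area}) is the new step, and we know of no earlier use of it. The original UCB proof was already short; ours drops its gap threshold and halves its gap-free constant by a familiar use of Cauchy--Schwarz. The lower bound combines known devices to replace three separate arguments by one. The only outside results used are Hoeffding's lemma and Ville's inequality. We do not revisit the kl-UCB\(^{++}\) or group-floor results of \citet{shihab2026}.

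\section{Related Work}

The model, the algorithms, and the target statements are due to \citet{shihab2026}, who extend the fixed floors of \citet{patil2021}. They analyze BDQ-MOSS by embedding an ordinary bandit in the free rounds and citing \citet{audibert2009}, whose bound for horizon \(T\) is \(49\sqrt{KT}\).

The nearest proof to ours, and the simplest complete analysis of MOSS that we know, is that of \citet{garivier2022}. They obtain \(K-1+17\sqrt{KT}\) for a slightly smaller bonus, for which our argument gives \(K+5\sqrt{KT}\). We keep their outline. Regret is split into underestimation of the best arm and overestimation of the pulled arm, as in \citet{bubeck2013}, and the second part is split into bonus and noise. The difference is in the underestimation term. \citet{audibert2009}, \citet{menard2017}, \citet[Chapter~9]{lattimore2020}, and \citet{garivier2022} bound it by peeling, and \citet{bubeck2013} quote a tail bound obtained that way. Mirror descent also attains the rate \(\sqrt{KT}\) \citep{audibert2011}, but with a different, randomized algorithm, so it does not give the guarantee for BDQ-MOSS.

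The other ingredients are standard. The UCB counting argument is from \citet{auer2002finite}, and finishing it by Cauchy--Schwarz is folklore \citep[see, e.g.,][]{nedelec2020}. The floor-free lower bound is due to \citet{auer2002nonstochastic}. We use the two-instance construction of \citet[Chapter~15]{lattimore2020}, restrict attention to a fixed prefix of one arm's rewards as in \citet[Chapter~2]{slivkins2019}, and compare the two laws by the usual \(\chi^2\) method \citep{tsybakov2009}. Placing all mandatory pulls on an uninformative arm is the idea of \citet{shihab2026}.

\section{Problem Setup and the Charging Reduction}

There are \(K\) arms and \(T\) rounds. Arm \(i\) has mean \(\mu_i\), a best arm \(i^\star\) has mean \(\mu_\star\), and \(\Delta_i=\mu_\star-\mu_i\). The \(n\)th reward that the learner records from arm \(i\) is \(X_{i,n}\in[0,1]\); these variables are independent, with \(\E X_{i,n}=\mu_i\). The estimation error after \(n\) such rewards is
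\[
    Y_{i,n}=\frac1n\sum_{j=1}^n X_{i,j}-\mu_i .
\]
We use one concentration bound, a standard maximal form of Hoeffding's inequality. For all real \(k,y>0\) and either fixed sign,
\begin{equation}
\label{eq:max}
    \Prob\bigl(\exists\, n\ge k:\ \pm Y_{i,n}\ge y\bigr)\le e^{-2ky^2}.
\end{equation}
Appendix~\ref{app:proofs} contains its derivation and all other proofs.

The rounds are divided into consecutive blocks of lengths \(H_1,\dots,H_B\). Block \(b\) carries integer floors \(m_{b,i}\ge0\) with \(\sum_i m_{b,i}\le H_b\), and a policy is \emph{blockwise fair} if it always pulls each arm \(i\) at least \(m_{b,i}\) times in block \(b\). Put \(M_i=\sum_b m_{b,i}\) and \(R=T-\sum_i M_i\), and let \(N_i\) be the total number of pulls of arm \(i\). The best fair allocation has value \(\sum_i M_i\mu_i+R\mu_\star\). Since \(\sum_i(N_i-M_i)=R\), the realized fair pseudo-regret is
\begin{equation}
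\label{eq:regret}
    \widehat\Reg=\sum_i M_i\mu_i+R\mu_\star-\sum_i N_i\mu_i=\sum_i\Delta_i\,(N_i-M_i).
\end{equation}
We write \(\Reg=\E\,\widehat\Reg\). A fair policy has zero regret when \(R=0\), so we assume \(R\ge1\).

\begin{definition}[Quota-index policy]
Fix a bonus function \(\beta\ge0\). In block \(b\), a \emph{quota-index policy} first pulls each arm \(i\) exactly \(m_{b,i}\) times. In each remaining, or \emph{residual}, round it pulls an arm of largest index, with ties broken arbitrarily. An arm with \(n\ge1\) recorded rewards has index equal to their average plus \(\beta(n)\), and an arm with none has index \(+\infty\). Residual rewards are always recorded. Mandatory rewards are either all recorded or all discarded.
\end{definition}

The shortfall of the best arm's index is
\[
    Z=\max_{1\le n\le T}\bigl(-Y_{i^\star,n}-\beta(n)\bigr)_+ .
\]
The next lemma is deterministic, and it removes the blocks and floors from the analysis.

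\begin{lemma}[Charging]
\label{lem:charge}
For every run of a quota-index policy there is a set \(S\subseteq[K]\times[T]\) with \(|S|\le R\) such that
\[
    \widehat\Reg\le K+\sum_{(i,n)\in S}\Delta_i
    \qquad\text{and}\qquad
    \Delta_i\le Z+\beta(n)+Y_{i,n}\quad\text{for all }(i,n)\in S .
\]
\end{lemma}

\section{Blockwise Exposure Floors}

\subsection{The Algorithms and Their Guarantees}

Both algorithms of \citet{shihab2026} are quota-index policies. For a failure probability \(\eta\in(0,1)\), BDQ-UCB records all rewards and uses
\[
    \beta(s)=\sqrt{2L/s},\qquad L=\log(2KT/\eta).
\]
BDQ-MOSS discards mandatory rewards and uses the bonus
\[
    \beta_h(s)=\sqrt{\frac{\alpha\,\max\{\log(h/s),0\}}{s}},\qquad s>0,
\]
with \(h=R/K\) and \(\alpha=1\). We allow any \(\alpha\ge1/2\); the value \(1/2\) gives the index of \citet{garivier2022}.

\begin{lemma}[Area bound]
\label{lem:area}
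Let \(h>0\) and \(\alpha\ge1/2\). For the bonus \(\beta_h\),
\[
    \E Z\le\frac{I}{h},
    \qquad\text{where}\qquad
    I=\int_0^h\beta_h(s)\,ds=\sqrt{2\pi\alpha h}.
\]
\end{lemma}

\begin{theorem}[Exact fairness and residual-budget regret]
\label{thm:upper}
For all block lengths and floors, the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item BDQ-UCB and BDQ-MOSS meet every block floor on every run.
\item With probability at least \(1-\eta\), BDQ-UCB satisfies
\[
    \widehat\Reg\le K+\sum_{i:\Delta_i>0}\min\Bigl\{R\Delta_i,\frac{8L}{\Delta_i}\Bigr\}.
\]
\item On the same event, \(\widehat\Reg\le K+2\sqrt{2KRL}\).
\item Every quota-index policy with bonus \(\beta_{R/K}\) and \(\alpha\ge1/2\) satisfies
\[
    \Reg\le K+\bigl(2\sqrt{2\pi\alpha}+\sqrt2\bigr)\sqrt{KR}.
\]
The coefficient is below \(6.5\) for BDQ-MOSS and below \(5\) for \(\alpha=1/2\).
\end{enumerate}
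\end{theorem}

A static floor is the case \(B=1\). Part (iv) allows mandatory rewards to be recorded, so the log-free rate does not require discarding them. When floors are announced block by block, \(R\) is unknown, and \citet{shihab2026} restart MOSS on a doubling schedule. With the anytime index of \citet{degenne2016}, our proof covers this case without restarts.

\begin{corollary}[Online block-start floors]
\label{cor:online}
Suppose the floors are fixed but revealed only when their block begins. Using the bonus \(\beta_{r/K}\) with \(\alpha=1\) in the \(r\)th residual round gives a blockwise-fair policy with \(\Reg\le K+9\sqrt{KR}\).
\end{corollary}

\subsection{The Lower Bound and the Optimal Rate}

\begin{theorem}[Minimax lower bound with any mandatory budget]
\label{thm:lower}
Let \(R\ge K\ge2\). Take any blocks and floors with residual budget \(R\) whose mandatory pulls, if any, all belong to arm \(1\). For every blockwise-fair policy there is a Bernoulli instance on which \(\Reg\ge\sqrt{KR}/64\).
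\end{theorem}

One block of length \(M+R\) with floors \((M,0,\dots,0)\) realizes any mandatory budget \(M\ge0\). Since \(K\le\sqrt{KR}\) when \(R\ge K\), the two theorems give the minimax rate \(\Theta(\sqrt{KR})\) for every \(M\). BDQ-MOSS attains this rate, and BDQ-UCB attains it up to a logarithmic factor.

\section{Conclusion}

Each residual pull after initialization is paid for by a shortfall, a bonus, and an estimation error. For BDQ-UCB, with high probability the shortfall vanishes and the error is at most the bonus. For BDQ-MOSS, the shortfall and the bonus are both bounded through the area under one curve, which removes peeling from the proof of the minimax rate. With all floors equal to zero, the argument is also a short proof of the classical MOSS theorem.

\appendix

\section{Summary of Results}

Table~\ref{tab:summary} matches each original statement with its counterpart here.

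\begin{table}[h]
\centering\small
\begin{tabular}{@{}lllp{0.30\linewidth}@{}}
\toprule
Original statement & Original bound & Bound here & Steps removed \\
\midrule
Thm.~3(i),(ii) & fairness; gap-dependent & same & none \\
Thm.~3(iii) & \(K+4\sqrt{2KRL}\) & \(K+2\sqrt{2KRL}\) & gap threshold \\
Thm.~17 & \(K+C\sqrt{KR}\) & \(C=6.5\) & embedded game; imported MOSS theorem and its peeling \\
Thm.~4, Prop.~18 & \(c\sqrt{KR}\) & \(c=1/64\) & KL chain rule; Pinsker; Bretagnolle--Huber; case \(K=2\) \\
\bottomrule
\end{tabular}
\caption{The blockwise guarantees of \citet{shihab2026} and their versions in Theorems~\ref{thm:upper} and~\ref{thm:lower}. In the original statements, \(C\) and \(c\) are unspecified universal constants.}
\label{tab:summary}
\end{table}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Inequality~\eqref{eq:max}}

Hoeffding's lemma states that \(\E e^{\lambda(X-\E X)}\le e^{\lambda^2/8}\) for \(X\in[0,1]\) and real \(\lambda\) \citep{hoeffding1963}. Ville's inequality states that a nonnegative supermartingale started at \(1\) ever reaches \(a>0\) with probability at most \(1/a\) \citep{ville1939}.

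\begin{proof}
By Hoeffding's lemma with \(\lambda=\pm4y\), the process \(W_n=\exp(\pm4ynY_{i,n}-2ny^2)\), with \(W_0=1\), is a supermartingale. If \(\pm Y_{i,n}\ge y\) for some \(n\ge k\), then \(W_n\ge e^{2ky^2}\). Apply Ville's inequality.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:charge}}

We label each residual pull by its arm and that arm's current sample size.

\begin{proof}
By \eqref{eq:regret}, \(\widehat\Reg\) is the sum of the gaps of the \(R\) residual pulls. Label a residual pull \((i,n)\) if it selects arm \(i\) when that arm has \(n\) recorded rewards. The labels are distinct, because each residual reward is recorded. At most \(K\) labels have \(n=0\), and each costs at most \(1\). Let \(S\) consist of the other labels.

At a pull labeled \((i,n)\in S\), the largest index is \(\mu_i+Y_{i,n}+\beta(n)\). The index of \(i^\star\) is always at least \(\mu_\star-Z\). Hence \(\mu_\star-Z\le\mu_i+Y_{i,n}+\beta(n)\).
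\end{proof}

\subsection{Proof of Lemma~\ref{lem:area}}

We measure the set of levels that ever separate the bonus from the estimation error.

\begin{proof}
The function \(\beta_h\) decreases continuously and strictly from \(+\infty\) to \(0\) on \((0,h]\). For \(y>0\), let \(k(y)\in(0,h)\) solve \(\beta_h(k(y))=y\), so that \(k(y)y^2=\alpha\log(h/k(y))\). Consider the random set
\[
    J=\bigl\{y>0:\ \beta_h(n)<y<-Y_{i^\star,n}\ \text{ for some } n\ge1\bigr\}.
\]
If \(Z>0\), then \(J\) contains an interval of length \(Z\). So \(Z\) is at most the Lebesgue measure of \(J\). Since \(\beta_h(n)<y\) forces \(n>k(y)\), inequality \eqref{eq:max} gives
\[
    \Prob(y\in J)\le e^{-2k(y)y^2}=\Bigl(\frac{k(y)}{h}\Bigr)^{2\alpha}\le\frac{k(y)}{h}.
\]
Integrating over \(y\),
\[
    \E Z\le\int_0^\infty\Prob(y\in J)\,dy\le\frac1h\int_0^\infty k(y)\,dy=\frac Ih ,
\]
because \(k(y)\) is the width at height \(y\) of the region under \(\beta_h\). Finally, the substitution \(s=he^{-u^2}\) gives \(I=2\sqrt{\alpha h}\int_0^\infty u^2e^{-u^2/2}\,du=\sqrt{2\pi\alpha h}\).
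\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We apply Lemma~\ref{lem:charge} on a concentration event for UCB and in expectation for MOSS.

\begin{proof}
\emph{Part (i).} Every block begins with its mandatory pulls, and they fit because \(\sum_i m_{b,i}\le H_b\).

\emph{Parts (ii) and (iii).} By \eqref{eq:max} and a union bound, \(|Y_{i,n}|\le\sqrt{2L/n}\) for all \(i\in[K]\) and \(n\le T\), except with probability \(2KTe^{-4L}\le\eta\). On this event \(Z=0\), so every \((i,n)\in S\) satisfies \(\Delta_i\le2\sqrt{2L/n}\), that is, \(n\Delta_i^2\le8L\). Let \(q_i\) count the pairs in \(S\) with arm \(i\). Their values of \(n\) are distinct positive integers, so
\[
    q_i\Delta_i^2\le8L,\qquad \sum_i q_i\le R,\qquad \widehat\Reg\le K+\sum_i q_i\Delta_i .
\]
Part (ii) follows term by term. Part (iii) follows from
\[
    \Bigl(\sum_i q_i\Delta_i\Bigr)^2\le\Bigl(\sum_i q_i\Bigr)\Bigl(\sum_i q_i\Delta_i^2\Bigr)\le8KRL .
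\]

\emph{Part (iv).} Let \(h=R/K\). Lemma~\ref{lem:charge} gives
\begin{equation}
\label{eq:three}
    \widehat\Reg\le K+RZ+K\sum_{n\ge1}\beta_h(n)+\sum_{(i,n)\in S}(Y_{i,n})_+ .
\end{equation}
Lemma~\ref{lem:area} gives \(R\,\E Z\le KI\). Since \(\beta_h\) is nonincreasing and vanishes beyond \(h\), we also have \(K\sum_n\beta_h(n)\le KI\). The last sum equals \(\int_0^\infty\#\{(i,n)\in S:Y_{i,n}>y\}\,dy\). This count is at most \(R\), and by \eqref{eq:max} its expectation is at most \(K\sum_{n\ge1}e^{-2ny^2}\le K/(2y^2)\). Therefore
\[
    \Reg\le K+2KI+\int_0^\infty\min\Bigl\{R,\frac{K}{2y^2}\Bigr\}\,dy
    =K+2\sqrt{2\pi\alpha KR}+\sqrt{2KR}. \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:online}}

Only the shortfall term changes.

\begin{proof}
Fairness uses only the current block's floors. Let \(Z_r\) be the shortfall for the bonus \(\beta_{r/K}\). Since \(\beta_{r/K}\le\beta_{R/K}\), the proof of Lemma~\ref{lem:charge} gives \eqref{eq:three} with \(\sum_{r\le R}Z_r\) in place of \(RZ\). By Lemma~\ref{lem:area},
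\[
    \sum_{r=1}^R\E Z_r\le\sum_{r=1}^R\sqrt{2\pi K/r}\le2\sqrt{2\pi KR}.
\]
The other terms are bounded as before, and \(3\sqrt{2\pi}+\sqrt2<9\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We raise the mean of the arm most likely to be neglected and compare the two instances on a fixed number of its rewards.

\begin{proof}
Put \(h=R/K\ge1\) and \(\varepsilon=1/(4\sqrt h)\le1/4\). Under the instance \(P\), arm \(1\) is Bernoulli\((\frac12)\) and all other arms are Bernoulli\((\frac12-\varepsilon)\). Choose \(v\ne1\) to maximize \(P(N_v\le h)\), and write \(F=\{N_v\le h\}\) and \(p=P(F)\). The instance \(Q\) changes arm \(v\) to Bernoulli\((\frac12+\varepsilon)\).

By \eqref{eq:regret} and fairness, \(\widehat\Reg=\varepsilon\sum_{i\ne1}N_i\) under \(P\), and \(\widehat\Reg\ge\varepsilon(R-N_v)\ge0\) under \(Q\). Since \((K-1)h=R-h\ge R/2\),
\[
    \Reg_P\ge\frac{\varepsilon R}{2}(1-p),\qquad \Reg_Q\ge\frac{\varepsilon R}{2}\,Q(F).
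\]

A policy decides whether to pull \(v\) for the \((\lfloor h\rfloor+1)\)th time before it sees that reward. Hence \(F\) is determined by the first \(\lfloor h\rfloor\) rewards of \(v\), the reward sequences of the other arms, and the policy's random seed. The likelihood ratio \(\Lambda=dP/dQ\) of these variables is a product of \(\lfloor h\rfloor\) independent factors, so
\[
    \E_Q\Lambda^2
    =\left(\frac{(\frac12-\varepsilon)^2}{\frac12+\varepsilon}+\frac{(\frac12+\varepsilon)^2}{\frac12-\varepsilon}\right)^{\lfloor h\rfloor}
    =\Bigl(1+\frac{16\varepsilon^2}{1-4\varepsilon^2}\Bigr)^{\lfloor h\rfloor}
    \le e^{4/3}<4 .
\]
Cauchy--Schwarz gives \(p^2=(\E_Q[\Lambda\mathbf 1_F])^2\le4Q(F)\). Therefore
\[
    \Reg_P+\Reg_Q\ge\frac{\varepsilon R}{2}\Bigl(1-\frac p2\Bigr)^2\ge\frac{\varepsilon R}{8}=\frac{\sqrt{KR}}{32},
\]
and one of the two instances has regret at least \(\sqrt{KR}/64\).
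\end{proof}

\end{document}
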